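\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pr}{\text{pr}}
\newcommand{\var}{\text{var}}
\newcommand{\KL}{\text{KL}}
\newcommand{\AN}{\text{AN}}
\newcommand{\diag}{\text{diag}}
\newcommand{\val}{\text{val}}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\allowdisplaybreaks

\begin{document}
\title{Maximum flow and the sample size of ancestor detection\\ in regular linear structural equation models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much data does it take to certify, with type I error $\alpha$, that one of $p$ variables in a linear structural equation model is an ancestor of another? We answer this for regular models. These have a well-conditioned covariance matrix and smooth, light-tailed errors whose non-Gaussianity is visible at low frequencies. Gaussian errors, dense graphs and cancelling paths are allowed. The Kullback--Leibler distance to the null hypothesis is then, up to dimension-free constants, the maximum flow $\Phi$ in an explicit network. We give a polynomial-time test that keeps its level in finite samples under arbitrary error laws. In regular models, it detects the ancestor from $O\{p^{3/2}\log(p)\log(2/\alpha)/\Phi\}$ observations. For fixed $p$ and small $\alpha$, this is optimal up to a constant at every regular model. In the worst case, the exponent $3/2$ cannot be improved, even if the causal order and the error law are known.
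\end{abstract}

\section{Introduction}
We show that the evidence for an ancestral relation in a linear structural equation model is measured by a maximum flow.
\begin{description}
\item \hspace*{6mm}
Let $\theta_{rs}$ and $\omega_{rs}$ be the direct and the total effect of $X_s$ on $X_r$. Let $\nu_l^2$ be the Fisher information of the $l$-th standardized error minus one, which is zero only for a Gaussian error. Give every arc $s\to r$ the capacity
\[
w_{rs}=\nu_r^2\theta_{rs}^2+\nu_s^2\omega_{rs}^2 .
\]
The largest flow $\Phi$ that can be sent from $k$ to $j$ is called the ancestral flow.
\end{description}
The starting point is ancestor regression \citep{SB}. It controls false causal claims asymptotically, whether or not the graph is identifiable. Its authors report a sometimes substantial loss of power against LiNGAM \citep{lingam} and regard it as the price of this guarantee. They also exhibit identifiable ancestors that their method cannot find. This raises the question of what error control really costs, and what the best test can do.

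We answer it at the level of rates. Theorem \ref{th:level} holds for arbitrary error laws. The other theorems concern the regular models of Section \ref{sec:model}.
\begin{itemize}
\item The Kullback--Leibler distance to the models in which $k$ is not an ancestor of $j$ is of order $\Phi$, uniformly in the number $p$ of variables (Theorem \ref{th:kl}). Any procedure that makes this claim falsely with small probability $\alpha$ therefore needs at least of order $\log(1/\alpha)/\Phi$ observations.
\item A polynomial-time test has level $\alpha$ at every sample size (Theorem \ref{th:level}). It attains this lower bound up to a factor of order $p^{3/2}\log p$ (Theorem \ref{th:power}).
\item A factor $(p/\log p)^{3/2}$ is necessary in the worst case, even for a test that is told the causal order and the error law (Theorem \ref{th:lower}).
\end{itemize}
At a fixed level, testing ancestry at Kullback--Leibler separation $\rho$ thus has minimax sample size $p^{3/2}/\rho$, up to logarithms of $p$. The unknown order, the unknown errors and finite-sample validity together cost at most these logarithms. In the hardest models, the test certifies that a directed path exists when none of its interior edges can be detected.

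Identifiability with some Gaussian errors was characterized under faithfulness by \citet{hoyer}, and \citet{sokol} quantify its loss near Gaussianity. \citet{SUB} carry ancestor regression over to time series. \citet{WKD} construct asymptotic confidence sets for causal orders by a branch-and-bound search. \citet{jahn} and \citet{zhao} study error control and the cost of honest intervals in Gaussian models. \citet{oh25,oh26} find the optimal dependence on dimension and sparsity for exact recovery of non-Gaussian models, with separation margins held fixed. Here the separation itself is computed, for one relation in a graph that need not be recoverable. For two variables, to our knowledge, \citet{jin} has already found that the product of edge strength and non-Gaussianity governs the minimax rate. We claim no novelty for that case.

Several ingredients have precedents. Sums and differences of independent copies go back to \citet{kac}. Covariances with Fourier weights are used in independent component analysis by \citet{yeredor} and \citet{GVX}. Our closed-form identities combine these with the triangularity argument of \citet{SB}. Independence of an ancestral block from the remaining residuals appears in \citet{kawahara}, and sign tests across batches in \citet{CRS}. \citet{shili} test a path through its weakest edge. The preprint \citet{witness} uses flows to discover and independently verify witnesses in noisy networks. Our minimax lower bound uses the information percolation method of \citet{PW} and \citet{AB}.

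Regarding notation, $\|\cdot\|$ is the Euclidean, Hilbert space or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The vectors $e_l$ form the standard basis. Entry $(r,s)$ of an array belongs to the arc $s\to r$. Positive constants $c$ and $C$ may change from line to line. They depend only on the constants $\kappa$ and $K$ below, never on $p$. All proofs are in Section \ref{app}.

\section{The ancestral flow}
\subsection{Model and assumptions}\label{sec:model}
We observe $n$ independent copies of $X\in\mathbb{R}^p$, $p\ge2$, generated by
\begin{equation}\label{eq:sem}
X_r\leftarrow \Psi_r+\sum_{s}\theta_{rs}X_s,\qquad r=1,\ldots,p .
\end{equation}
The errors $\Psi_r$ are independent and the nonzero $\theta_{rs}$ form a directed acyclic graph. The total effects are $\omega=(I-\theta)^{-1}$, and $\AN(j)$ is the set of ancestors of $j$. Fix $k\ne j$. The null hypothesis $\cQ$ is the set of laws of all models \eqref{eq:sem} with $k\notin\AN(j)$. Under the null, the errors need have neither densities nor moments.

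For the alternative, write $\Psi_l=\sigma_l\eps_l$ with $\sigma_l>0$, where $\eps_l$ has mean zero and variance one. Let $f_l$ be the density of $\eps_l$ and $\varphi_l$ its characteristic function. Define
\[
h_l(x)=-f_l'(x)/f_l(x)-x,\qquad \nu_l^2=E\{h_l(\eps_l)^2\},\qquad q_l=(\varphi_l')^2-\varphi_l\varphi_l''-\varphi_l^2 .
\]
All three vanish for a Gaussian error. We call a model regular, and write $P\in\cP(\kappa,K)$, if the following holds.
\begin{itemize}
\item[(A1)] The eigenvalues of $\Sigma=E(XX^\top)$ lie in $[1/\kappa,\kappa]$.
\item[(A2)] Each $\eps_l$ satisfies the Poincar\'e inequality $\var\{g(\eps_l)\}\le K E\{g'(\eps_l)^2\}$ for smooth $g$.
\item[(A3)] Each $f_l$ is positive and twice continuously differentiable, with
\[
|h_l'(x)|\le K\nu_l(1+|x|)^K\quad\text{and}\quad \nu_l^2\le K\int_0^{1/(2\kappa)}|q_l(t)|^2\,dt .
\]
\end{itemize}
Condition (A3) requires three measures of non-Gaussianity to be comparable. It does not require them to be large. Any fixed law with a Poincar\'e inequality and a continuous, polynomially bounded $(\log f)''$ qualifies for some $K$. Indeed, its characteristic function is analytic, so $q$ vanishes near zero only in the Gaussian case. Examples are the Gaussian law, the logistic law, and bounded variables plus Gaussian noise. A single $K$ also covers the densities $\phi(1+ag)$ for all small $a$. Here $\phi$ is the Gaussian density and $g\neq0$ is smooth, compactly supported and orthogonal to $1,x,x^2$ in $L^2(\phi)$; all three measures are then of order $|a|$. We assume no sparsity, faithfulness or minimal edge strength.

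\subsection{Distance to the null hypothesis}
A cut is a set $N\subset\{1,\ldots,p\}$ with $j\in N$ and $k\notin N$. Its complement is denoted by $D$. For a matrix $W$, let $W(N)=\sum_{r\in N,s\in D}W_{rs}$. A flow is a nonnegative matrix $F$ with zero diagonal whose inflow equals its outflow at every node other than $k$ and $j$. Its value $\val(F)$ is the net inflow at $j$. By the max-flow min-cut theorem,
\begin{equation}\label{eq:flow}
\Phi=\max_{F\le w}\val(F)=\min_N w(N),\qquad w_{rs}=\nu_r^2\theta_{rs}^2+\nu_s^2\omega_{rs}^2\quad (r\neq s).
\end{equation}

\begin{theorem}\label{th:kl}
For every $P\in\cP(\kappa,K)$,
\[
c\,\Phi\le\inf_{Q\in\cQ}\KL(P\,\|\,Q)\le C\,\Phi .
\]
The upper bound holds for some $Q^*\in\cQ$ whose errors are distributed as multiples of $\eps_1,\ldots,\eps_p$.
\end{theorem}
In particular, $\Phi>0$ if and only if $k$ is an ancestor of $j$ in every model \eqref{eq:sem} that generates $P$. The theorem also limits what any method can do at $P$.

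\begin{corollary}\label{cor:lower}
Let $P\in\cP(\kappa,K)$ and $\alpha<1/4$. Suppose that a procedure claims $k\in\AN(j)$ with probability at least $1/2$ under $P$ and at most $\alpha$ under $Q^*$. Then $n\Phi\ge c\log\{1/(4\alpha)\}$.
\end{corollary}
The law $Q^*$ satisfies the LiNGAM assumptions whenever $P$ does. So the bound applies to LiNGAM and its variants as well.

\section{Ancestor detection by flows}
\subsection{Two regressions}
Both terms of the capacity can be estimated by least squares, without knowing the causal order. Let $X$ and $X'$ be independent copies, and set $S=X+X'$ and $\Delta=(X-X')/\surd2$. For $t\in[0,1]$ and $u\in\mathbb{R}^p$, define
\[
M(t,u)=E\{\exp(\ii t u^\top S)\,\Delta\Delta^\top\}\,\Sigma^{-1}.
\]
Row $r$ is the least squares parameter for regressing $\exp(\ii tu^\top S)\Delta_r$ on $\Delta$. Given a positive definite matrix $\tilde\Sigma$, we use the directions
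\begin{equation}\label{eq:dir}
u_l=\tilde\Sigma^{-1}e_l/\{(\tilde\Sigma^{-1})_{ll}\}^{1/2},\qquad v_l=e_l/\tilde\Sigma_{ll}^{1/2}.
\end{equation}

\begin{proposition}\label{prop}
Let $P\in\cP(\kappa,K)$ and $\tilde\Sigma=\Sigma$. For all $r\ne s$,
\[
M_{rs}(t,u_r)=-\theta_{rs}\,\chi_r(t,u_r)\quad\text{and}\quad M_{rs}(t,v_s)=\omega_{rs}\,\chi_s(t,v_s),
\]
with the scalar factors $\chi_l$ defined in \eqref{eq:chi}. Moreover, $\int_0^1|\chi_l(t,u)|^2dt\ge c\nu_l^2$ for $u\in\{u_l,v_l\}$.
\end{proposition}

For a block of $m$ independent pairs, the sample version is
\[
\hat M(t,u)=\hat G(t,u)\hat\Sigma^{-1},\qquad \hat G(t,u)=\frac1m\sum_{i=1}^m\exp(\ii tu^\top S_i)\Delta_i\Delta_i^\top,\qquad\hat\Sigma=\frac1m\sum_{i=1}^m\Delta_i\Delta_i^\top .
\]
To the arc $s\to r$ we attach the statistic
\[
T_{rs}=\big(\hat M_{rs}(\cdot,u_r),\ \hat M_{rs}(\cdot,v_s)\big)\in\cH=L^2([0,1];\mathbb{C}^2).
\]
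We regard $\cH$ as a real Hilbert space by taking the real part of the usual inner product. Inner products of these statistics are finite linear combinations of terms $\sin(z)/z$, so no numerical integration is needed.

\subsection{Algorithm and error control}
Split the sample into $J=\lceil9\log(2/\alpha)\rceil$ batches. Each batch consists of three blocks, numbered $0$, $1$ and $2$, of $m=\lfloor n/(6J)\rfloor$ pairs each. A batch in which some $\hat\Sigma$ is singular or undefined casts no vote. Every other batch is processed as follows.
\begin{enumerate}
\item Take $\tilde\Sigma$ in \eqref{eq:dir} to be $\hat\Sigma$ from block $0$. Compute the arrays $T^1$ and $T^2$ from blocks $1$ and $2$, and set $W_{rs}=\langle T^1_{rs},T^2_{rs}\rangle$.
\item Cast a \emph{flow vote} if there are a flow $F$ and a real $p\times p$ matrix $\Lambda$ such that
\begin{equation}\label{eq:sdp}
\val(F)-\sum_{r\ne s}(F_{rs}+\Lambda_{rs}-W_{rs})_+-\frac p2\|\Lambda\|>0 .
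\end{equation}
\item In the complete directed graph, find a path from $k$ to $j$ that maximizes the smallest $\|T^1_{rs}\|$ along it, breaking ties by a fixed rule. Cast a \emph{path vote} if $W_{rs}>0$ on all its arcs.
\end{enumerate}
Let $V$ be the larger of the number of flow votes and the number of path votes. The p-value is
\[
p_k^j=\min\big[1,\ 2\,\pr\{\text{Bin}(J,1/2)\ge V\}\big].
\]
The matrix $\Lambda$ absorbs the noise in $W$. Since it is charged only for its operator norm, many individually insignificant arcs can carry a significant flow together. Maximizing the left side of \eqref{eq:sdp} is a semidefinite program with $O(p^2)$ variables. Accepting only pairs that satisfy \eqref{eq:sdp} preserves the level however the program is solved, and accuracy $1/m$ suffices for Theorem \ref{th:power}. Step 3 is a widest path problem. The test therefore runs in polynomial time. It does not use $\kappa$ or $K$.

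\begin{theorem}\label{th:level}
For all $n$ and $p$ and every $Q\in\cQ$, we have $\pr(p_k^j\le\alpha')\le\alpha'$ for all $\alpha'\in(0,1)$.
\end{theorem}

\subsection{Power}
Let $b$ be the largest flow that a single path can carry, that is, the maximum over paths from $k$ to $j$ of the smallest capacity on the path.

\begin{theorem}\label{th:power}
Let $P\in\cP(\kappa,K)$ with $\Phi>0$, and let $\alpha\in(0,1)$. Then $\pr(p_k^j\le\alpha)\ge1-\alpha$ whenever
\begin{equation}\label{eq:n}
n\ge C\log(2/\alpha)\,\log(p)\,\min\Big(\frac{p^{3/2}}{\Phi},\ \frac1b+\frac{p^{3/2}}{b^{1/2}}\Big).
\end{equation}
\end{theorem}
For fixed $p$ and $\alpha\le1/8$, this matches Corollary \ref{cor:lower} up to a constant at every regular $P$, however weak the edges or the non-Gaussianity. If one path carries a constant fraction of the flow and $b\le p^{-3}$, the bounds match up to a factor of order $\log p$.

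Two variables already show the gain over ancestor regression. Let $X_1=\eps_1$ and $X_2=aX_1+\eps_2$, so that $\Phi=a^2(\nu_1^2+\nu_2^2)$. In the regression of $X_2^3$ on $X$, the coefficient of $X_1$ is $a^3\gamma_1-a\gamma_2$, where $\gamma_l$ is the fourth cumulant of $\eps_l$. If $\eps_2$ is Gaussian, this coefficient exceeds its standard error only when $n$ is at least of order $a^{-6}$. Theorem \ref{th:power} needs order $a^{-2}$. If $a=1$ and the errors have the same non-Gaussian law, the coefficient vanishes for every transformation of $X_2$ \citep[Proposition 2]{SB}, whereas $\Phi=2\nu_1^2>0$.

The test can be applied to the whole network.
\begin{corollary}\label{cor:all}
Run the test for all ordered pairs at level $\alpha/p^2$. Under any model \eqref{eq:sem}, the probability of at least one false ancestral claim is at most $\alpha$. If $P\in\cP(\kappa,K)$, then with probability at least $1-\alpha$ there is no false claim and every pair satisfying \eqref{eq:n} at level $\alpha/p^2$ is detected.
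\end{corollary}

\section{Adversarial setups}
The factor $p^{3/2}$ in \eqref{eq:n} belongs to the problem and not to the semidefinite program.

\begin{theorem}\label{th:lower}
There are absolute constants $K_0,c_0>0$ and a sequence $o_p\to0$ with the following property. Let $0<\rho\le c_0$ and
\[
n\le c_0\,(p/\log p)^{3/2}/\rho .
\]
Every test of level $\alpha$ on $\cQ\cap\cP(4,K_0)$ has power at most $\alpha+o_p$ at some $P\in\cP(4,K_0)$ with $\Phi\ge\rho$. This remains true if both hypotheses are restricted to models with one known causal order and one known error law.
\end{theorem}
The hard models have about $\log p$ layers, each split at random into two groups. Weak edges of random sign connect corresponding groups of consecutive layers, which creates two hidden rails. Node $k$ feeds one rail, and the question is whether $j$ is fed by the same rail or by the other. Deleting one edge between layers changes the law by $O\{\rho(\log p)^2/p^2\}$ in Kullback--Leibler divergence. Hence, at a fixed level and $n\asymp p^{3/2}\log(p)/\rho$, no test for such an edge has nontrivial limiting power. Theorem \ref{th:power} nevertheless detects the ancestor.

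Some questions remain. Our worst-case bounds differ by a factor $(\log p)^{5/2}$, and we do not claim that \eqref{eq:n} is jointly optimal in $p$ and $\alpha$. Nor do we claim that the constants, which pay for sample splitting, are competitive in small samples. The power theory excludes polynomial tails and ill-conditioned covariances. The proof of Theorem \ref{th:power} uses (A3) only through its last inequality. If $\nu_l^2$ is redefined as the integral there, that theorem holds under (A1) and (A2) alone, and so covers uniform and Laplace errors.

\begin{thebibliography}{99}\small
\bibitem[Abbe and Boix-Adser\`a(2020)]{AB} Abbe, E. and Boix-Adser\`a, E. (2020). An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} 30.
\bibitem[arXiv:2612.36010(2026)]{witness} arXiv:2612.36010 (2026). Statistical inference for directed network topology: witness selection and independent verification.
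\bibitem[Bakry et al.(2014)]{BGL} Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Bobkov(1999)]{bobkov} Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.} 27.
\bibitem[Canay et al.(2017)]{CRS} Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests under an approximate symmetry assumption. \emph{Econometrica} 85.
\bibitem[Goyal et al.(2014)]{GVX} Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proc. STOC}.
\bibitem[Hoyer et al.(2008)]{hoyer} Hoyer, P. O., Hyv\"arinen, A., Scheines, R., Spirtes, P., Ramsey, J., Lacerda, G. and Shimizu, S. (2008). Causal discovery of linear acyclic models with arbitrary distributions. \emph{Proc. UAI}.
\bibitem[Jahn et al.(2026)]{jahn} Jahn, E., Chandrasekaran, V., Eberhardt, F. and Schulman, L. (2026). Causal discovery with false positive error control. arXiv:2611.25376.
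\bibitem[Jin(2026)]{jin} Jin, J. (2026). How many samples are needed to determine causal direction? Sharp minimax bounds for bivariate LiNGAM. Preprint, cited from memory.
\bibitem[Kac(1939)]{kac} Kac, M. (1939). On a characterization of the normal distribution. \emph{Amer. J. Math.} 61.
\bibitem[Kawahara et al.(2010)]{kawahara} Kawahara, Y., Bollen, K., Shimizu, S. and Washio, T. (2010). GroupLiNGAM: linear non-Gaussian acyclic models for sets of variables. Preprint.
\bibitem[Oh et al.(2025)]{oh25} Oh, S., Han, S. and Park, G. (2025). Optimal estimation of linear non-Gaussian structure equation models. \emph{Proc. AISTATS}.
\bibitem[Oh et al.(2026)]{oh26} Oh, S., Han, S. and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
\bibitem[Pinelis(1994)]{pinelis} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
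\bibitem[Polyanskiy and Wu(2020)]{PW} Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} 2.
\bibitem[Schultheiss and B\"uhlmann(2023)]{SB} Schultheiss, C. and B\"uhlmann, P. (2023). Ancestor regression in linear structural equation models. \emph{Biometrika} 110. arXiv:2205.08925.
\bibitem[Schultheiss et al.(2025)]{SUB} Schultheiss, C., Ulmer, M. and B\"uhlmann, P. (2025). Ancestor regression in structural vector autoregressive models. arXiv:2403.03778.
\bibitem[Shi and Li(2022)]{shili} Shi, C. and Li, L. (2022). Testing mediation effects using logic of Boolean matrices. \emph{J. Amer. Statist. Assoc.} 117.
\bibitem[Shimizu et al.(2006)]{lingam} Shimizu, S., Hoyer, P. O., Hyv\"arinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. \emph{J. Mach. Learn. Res.} 7.
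\bibitem[Sokol et al.(2014)]{sokol} Sokol, A., Maathuis, M. H. and Falkeborg, B. (2014). Quantifying identifiability in independent component analysis. \emph{Electron. J. Stat.} 8.
\bibitem[Tropp(2016)]{tropp} Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang et al.(2023)]{WKD} Wang, Y. S., Kolar, M. and Drton, M. (2023). Confidence sets for causal orderings. arXiv:2305.14506.
\bibitem[Yeredor(2000)]{yeredor} Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Process.} 80.
\bibitem[Zhao(2026)]{zhao} Zhao, R. (2026). How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256.
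\end{thebibliography}

\appendix
\section{Proofs}\label{app}
\subsection{Additional notation}
For $P\in\cP(\kappa,K)$, label the variables in a causal order. Then $X=A\eps$, where $A=\omega\,\diag(\sigma)$ and $B=A^{-1}$ are lower triangular. For $r\ne s$ we have $A_{rs}=\omega_{rs}\sigma_s$ and $B_{rs}=-\theta_{rs}/\sigma_r$. By (A1), $\|A\|^2,\|B\|^2\le\kappa$, and so $\sigma_l=A_{ll}=1/B_{ll}\in[\kappa^{-1/2},\kappa^{1/2}]$. For a pair of observations, put
\[
d=(\eps-\eps')/\surd2,\qquad\Delta=Ad,\qquad\Omega=\Sigma^{-1}=B^\top B,\qquad Z=\Omega\Delta=B^\top d .
\]
Expanding $d_l^2$ gives
\begin{equation}\label{eq:q}
q_l(t)=E\big[\exp\{\ii t(\eps_l+\eps_l')\}(d_l^2-1)\big].
\end{equation}
Thus $q_l(0)=0$ and $|q_l|\le2$, and (A3) yields $\nu_l\le C$. The columns of $\theta$ and $\omega$ have norm at most $C$. The cut with $D=\{k\}$ therefore shows that $b\le\Phi\le C$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. For complex $Y$, $\var(Y)=E|Y-EY|^2$.

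\subsection{Previous work}
We use the following facts.
\begin{itemize}
\item[(F1)] The Poincar\'e inequality passes to product measures with the same constant, and it implies exponential tails for Lipschitz functions \citep[Chapter 4]{BGL}. Under (A2), therefore, $\|a^\top\eps\|_q\le Cq\|a\|$ for $q\ge2$. With \eqref{eq:q}, this gives $|q_l(t)|\le C|t|$.
\item[(F2)] For independent centered $\xi_i$ in a Hilbert space and $q\ge2$ \citep[Theorem 4.1]{pinelis},
\[
\Big\|\sum_i\xi_i\Big\|_q\le C\Big(q\sum_iE\|\xi_i\|^2\Big)^{1/2}+Cq\,\big\|\max_i\|\xi_i\|\big\|_q .
\]
\item[(F3)] For independent centered complex $p\times p$ matrices $Y_i$, let $v$ be the larger of $\|\sum_iEY_iY_i^*\|$ and $\|\sum_iEY_i^*Y_i\|$. Then \citep{tropp}
\[
\Big(E\Big\|\sum_iY_i\Big\|^2\Big)^{1/2}\le C(v\log p)^{1/2}+C\log(p)\big(E\max_i\|Y_i\|^2\big)^{1/2}.
\]
\end{itemize}

\subsection{Three lemmas}
\begin{lemma}\label{lem:swap}
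For every $Q\in\cQ$, there are a cut $N$ and a matrix $\Gamma$ such that $(S,\Delta)$ and $(S,\Pi\Delta)$ have the same law under $Q\otimes Q$. Here, in the blocks $(N,D)$,
\[
\Pi=\begin{pmatrix}-I&0\\-2\Gamma&I\end{pmatrix}=\Pi^{-1}.
\]
The map $\Pi$ changes the sign of $\Delta_N$ and preserves $\Delta_D-\Gamma\Delta_N$.
\end{lemma}
\begin{proof}
In a null model generating $Q$, take $N=\AN(j)\cup\{j\}$ and $\Gamma=(I-\theta_{DD})^{-1}\theta_{DN}$. Then $X_N$ is a function of $\Psi_N$ and $X_D-\Gamma X_N$ is a function of $\Psi_D$, so they are independent. Exchange $X_N$ and $X_N'$ while keeping $X_D-\Gamma X_N$ and $X_D'-\Gamma X_N'$. This preserves the joint law, fixes $S$, and maps $\Delta$ to $\Pi\Delta$.
\end{proof}

\begin{lemma}\label{lem:var}
Assume (A2). Let $g_r=\exp\{\ii a_r^\top(\eps+\eps')\}$, where the real matrix with rows $a_r^\top$ has operator norm at most $C$. Let $U=A_1d$ and $V=Ld$ for complex matrices $A_1$ and $L$ with $\|A_1\|\le C$. Then
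\[
\var\Big(\sum_rg_rU_rV_r\Big)\le C\|L\|_F^2 .
\]
In particular, $\var(d^\top Ld)\le C\|L\|_F^2$.
\end{lemma}
\begin{proof}
The pair $(\bar d,d)$ with $\bar d=(\eps+\eps')/\surd2$ is an orthogonal image of $(\eps,\eps')$. So it satisfies the Poincar\'e inequality, and it suffices to bound the gradient of the sum.

The gradient in $\bar d$ is $\ii\surd2\sum_ra_rg_rU_rV_r$. By (F1), its expected squared norm is at most $C\sum_rE|U_rV_r|^2\le C\|L\|_F^2$.

The gradient in $d$ is $A_1^\top(g_rV_r)_r+L^\top(g_rU_r)_r$. The first term has expected squared norm at most $C\|L\|_F^2$. Coordinate $l$ of the second term is $Y_l=\sum_rL_{rl}g_rU_r$. It has mean zero, by the symmetry $d\mapsto-d$. A second application of the Poincar\'e inequality gives
\[
E|Y_l|^2\le C\sum_r|L_{rl}|^2E|U_r|^2+C\|A_1\|^2\sum_r|L_{rl}|^2\le C\sum_r|L_{rl}|^2 .
\]
Summing over $l$ proves the bound. The last claim is the case $a_r=0$, $A_1=I$.
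\end{proof}

\begin{lemma}\label{lem:avg}
Let $m\ge p^{3/2}$, $\delta_0=\{\log(p)/m\}^{1/2}$ and $\delta=p^{1/2}\delta_0$. Consider averages of $m$ independent copies of centered variables.
\begin{itemize}
\item[(a)] Take at most $p^2$ Hilbert space valued variables, each with $L^q$ norm at most $Cq^2$ for all $q\ge2$. The largest norm of their averages has expectation at most $C\delta_0$.
\item[(b)] Let $Y$ be a $p\times p$ matrix with $E\|Y\|^8\le Cp^8$ and $E|x^*Yy|^2\le C$ for all unit vectors $x,y$. Its average $\bar Y$ satisfies $E\|\bar Y\|^2\le C\delta^2$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), take $q=4+\log p$. By (F2), each average has $L^q$ norm at most $C\{(q/m)^{1/2}+q^3m^{-3/4}\}\le C\delta_0$. Taking the maximum costs a factor $p^{2/q}\le e^2$.

For (b), we have $\|EYY^*\|=\sup_x\sum_sE|x^*Ye_s|^2\le Cp$, and likewise for $EY^*Y$. Also $(E\max_i\|Y_i\|^2)^{1/2}\le Cm^{1/8}p$. So (F3) bounds $(E\|\bar Y\|^2)^{1/2}$ by $C\delta\{1+(p\log p)^{1/2}m^{-3/8}\}\le C\delta$.
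\end{proof}

\subsection{Proof of Proposition \ref{prop}}
For any $u$, put $a=A^\top u$ and $g=\exp(\ii tu^\top S)=\prod_l\exp\{\ii ta_l(\eps_l+\eps_l')\}$. Exchanging $\eps_l$ and $\eps_l'$ shows that $E(gd_ld_{l'})=0$ for $l\neq l'$. By independence and \eqref{eq:q}, $E(gd_l^2)=E(g)+\chi_l(t,u)$, where
\begin{equation}\label{eq:chi}
\chi_l(t,u)=q_l(ta_l)\prod_{l'\ne l}\varphi_{l'}(ta_{l'})^2 .
\end{equation}
Hence $M(t,u)=A\,\diag\{E(gd_l^2)\}B$, and for $r\ne s$,
\begin{equation}\label{eq:M}
M_{rs}(t,u)=\sum_{s\le l\le r}A_{rl}\,\chi_l(t,u)\,B_{ls}.
\end{equation}
Note that $\chi_l=0$ if $a_l=0$. For $u=u_r$ we have $a_l=B_{lr}/\Omega_{rr}^{1/2}$, which vanishes for $l<r$. Only $l=r$ remains in \eqref{eq:M}, and $A_{rr}B_{rs}=-\theta_{rs}$. For $u=v_s$ we have $a_l=A_{sl}/\Sigma_{ss}^{1/2}$, which vanishes for $l>s$. Only $l=s$ remains, and $A_{rs}B_{ss}=\omega_{rs}$. This second argument works for every $\tilde\Sigma$.

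The product $\prod_{l'\ne l}\varphi_{l'}(ta_{l'})$ is the characteristic function of a centered variable with variance at most $\|a\|^2$. Its modulus is therefore at least $1-\|a\|^2/2$ on $[0,1]$. A change of variables and (A3) give
\begin{equation}\label{eq:signal}
\int_0^1|\chi_l(t,u)|^2dt\ge c\nu_l^2\qquad\text{if }\|a\|^2\le3/2\text{ and }a_l\ge1/(2\kappa).
\end{equation}
For $\tilde\Sigma=\Sigma$ and $u\in\{u_l,v_l\}$, we have $\|a\|=1$ and $a_l\ge1/\kappa$. This finishes the proof. \qed

\medskip
We record two consequences for general $\tilde\Sigma$. First, define the signal
\[
\mu_{rs}=\big(-\theta_{rs}\chi_r(\cdot,u_r),\ \omega_{rs}\chi_s(\cdot,v_s)\big)\in\cH .
\]
If the conditions in \eqref{eq:signal} hold for all $u_l$ and $v_l$, then $\|\mu_{rs}\|^2\ge cw_{rs}$.

Second, for fixed $t$, write $g_r^u=\exp(\ii tu_r^\top S)$ and $g_s^v=\exp(\ii tv_s^\top S)$. The matrix $A_2$ with entries $A_{rl}E(g_r^ud_l^2)$ satisfies
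\begin{equation}\label{eq:A2}
A_2=\diag(Eg^u_r)\,A+\diag\{A_{rr}\chi_r(t,u_r)\}+\Xi,\qquad\Xi_{rl}=A_{rl}\chi_l(t,u_r)1_{\{l<r\}} .
\end{equation}
So $\|A_2\|\le C+\|\Xi\|_F$, and $\Xi=0$ when $\tilde\Sigma=\Sigma$.

\subsection{Proof of Theorem \ref{th:kl}}
\paragraph{Upper bound.}
Let $N$ be a minimum cut. Reorder the variables by listing $N$ first and $D$ second, each in its original order. Apply the Gram--Schmidt procedure in $L^2(P)$ in this new order, and let $\eta_l$ be the normalized residual of $X_l$. Then $\eta=O\eps$ for an orthogonal matrix $O$. Choose the signs so that $O_{ll}\ge0$.

We have $X=AO^\top\eta$, and $AO^\top$ is invertible and triangular in the new order. Let $Q^*$ be the law of $AO^\top\eps$. It comes from a model \eqref{eq:sem} in which $j$ precedes $k$ and the errors are multiples of the $\eps_l$. Write $f_l(x)=\exp\{-x^2/2-\psi_l(x)\}$, so that $\psi_l'=h_l$. Since $\|\eta\|=\|\eps\|$,
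\begin{equation}\label{eq:klrot}
\KL(P\,\|\,Q^*)=\sum_lE\{\psi_l(\eta_l)-\psi_l(\eps_l)\}.
\end{equation}

We first bound the rotation. The quantity $1-O_{ll}^2$ is the sum of two terms. One is the squared norm of the projection of $\eps_l$ on the span of the new predecessors of $X_l$. The other is the squared distance of $\eps_l$ from the span of these predecessors and $X_l$. If $l\in N$, all predecessors have index below $l$, so the first term is zero. As $\eps_l=\sum_{s\le l}B_{ls}X_s$, the second is at most $\kappa\sum_{s\in D}B_{ls}^2$. If $l\in D$, every $s<l$ is a predecessor, so the second term is zero. The only predecessors correlated with $\eps_l$ then lie in $N$, so the first term is at most $\kappa\sum_{r\in N}A_{rl}^2$. Consequently,
\begin{equation}\label{eq:rot}
\sum_l\nu_l^2(1-O_{ll}^2)\le\kappa^2w(N)=\kappa^2\Phi .
\end{equation}

Next, fix $l$. Write $\eta_l=U_{\beta_l}$, where $U_\beta=\eps_l\cos\beta+y^\top\eps\sin\beta$, $\beta_l\in[0,\pi/2]$, $\|y\|=1$ and $y_l=0$. Integration by parts gives
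\[
E\{\eps_sG(\eps)\}=E\{\partial_sG(\eps)\}-E\{h_s(\eps_s)G(\eps)\}
\]
for continuously differentiable $G$ that grows polynomially together with its gradient. In particular, $Eh_s(\eps_s)=0$. Apply this with $G=h_l(U_\beta)$. The coefficient vectors of $U_\beta$ and $\partial_\beta U_\beta$ are orthogonal, so the terms containing $h_l'$ cancel. With $R=\sum_sy_sh_s(\eps_s)$, we obtain
\[
\frac{d}{d\beta}E\psi_l(U_\beta)=\sin\beta\;E\{h_l(U_\beta)h_l(\eps_l)\}-\cos\beta\;E\{h_l(U_\beta)R\}.
\]
By (A3) and (F1), $\|h_l(U)-h_l(U')\|_2\le C\nu_l\|U-U'\|_2$ for linear forms $U,U'$ in $\eps$ of variance at most one. In the first expectation we may subtract $h_l(0)$ from $h_l(U_\beta)$. In the second we may subtract $h_l(\eps_l\cos\beta)$, because $R$ is centered and independent of $\eps_l$. The derivative is thus at most
\[
C\sin\beta\,(\nu_l^2+\nu_l\|R\|_2)\le C\sin\beta\,\Big(\nu_l^2+\sum_sy_s^2\nu_s^2\Big).
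\]
Now integrate over $[0,\beta_l]$. We have $1-\cos\beta_l\le1-O_{ll}^2$, and $(1-O_{ll}^2)y_s^2=O_{ls}^2$ for $s\ne l$. Hence
\[
E\{\psi_l(\eta_l)-\psi_l(\eps_l)\}\le C\nu_l^2(1-O_{ll}^2)+C\sum_{s\ne l}O_{ls}^2\nu_s^2 .
\]
Sum over $l$ and use $\sum_{l\ne s}O_{ls}^2=1-O_{ss}^2$. With \eqref{eq:klrot} and \eqref{eq:rot}, this gives $\KL(P\,\|\,Q^*)\le C\Phi$.

\paragraph{Lower bound.}
Assume $\Phi>0$. Let $Q\in\cQ$, with $N$ and $\Gamma$ from Lemma \ref{lem:swap}. All other quantities refer to $P$, with $\tilde\Sigma=\Sigma$. Put
\[
\bar Z=\Omega_{DD}(\Delta_D-\Gamma\Delta_N)=Z_D+H\Delta_N,\qquad H=-\Omega_{DD}\Gamma-\Omega_{DN}.
\]
For bounded real functions $G_{rs}$, consider
\[
Y=\sum_{r\in N,s\in D}G_{rs}(S)\Delta_r\bar Z_s .
\]
By Lemma \ref{lem:swap}, $Y$ is symmetric under $Q\otimes Q$. Since $\cosh x\le\exp(x^2/2)$, the variable $\exp(zY-z^2Y^2/2)$ has mean at most one under $Q\otimes Q$, for every real $z$. The Donsker--Varadhan inequality gives $2\KL(P\,\|\,Q)\ge zEY-z^2EY^2/2$, with expectations under $P\otimes P$. Optimizing over $z$,
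\begin{equation}\label{eq:dv}
\KL(P\,\|\,Q)\ge\frac{(EY)^2}{4EY^2}\ge\frac18\min\Big\{1,\frac{(EY)^2}{\var(Y)}\Big\}.
\end{equation}
We make two choices of $Y$.

First take $Y=\bar Z^\top H\Delta_N$. Since $E(Z_D\Delta_N^\top)=0$, we have $EY\ge\|H\|_F^2/\kappa$. By Lemma \ref{lem:var}, $\var(Y)\le C(1+\|H\|_F^2)\|H\|_F^2$. Therefore
\begin{equation}\label{eq:H}
\KL(P\,\|\,Q)\ge c\min(1,\|H\|_F^2).
\end{equation}
Let $\bar w=\sum_{r\in N,s\in D}\|\mu_{rs}\|^2$, so that $\bar w\ge cw(N)\ge c\Phi$. As $\Phi\le C$, it suffices to prove $\KL(P\,\|\,Q)\ge c\min(1,\bar w)$. By \eqref{eq:H}, we may assume $\|H\|_F^2\le c_1\min(1,\bar w)$ for a small constant $c_1\le1$.

Now take $G_{rs}=\langle\mu_{rs},(g_r^u,g_s^v)\rangle$, where the weights are viewed as functions of $t$. By Proposition \ref{prop}, the part $Z_D$ of $\bar Z$ contributes exactly $\bar w$ to $EY$. For the part $H\Delta_N$, let $A_N$ consist of the rows of $A$ in $N$. Then
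\[
E\{g_r^u\Delta_r(H\Delta_N)_s\}=(A_2A_N^\top H^\top)_{rs},\qquad
E\{g_s^v\Delta_r(H\Delta_N)_s\}=\sum_lA_{rl}E(g_s^vd_l^2)(HA_N)_{sl}.
\]
Both matrices have Frobenius norm at most $C\|H\|_F$, by \eqref{eq:A2} and $|E(g_s^vd_l^2)|\le1$. Hence $EY\ge\bar w-C\bar w^{1/2}\|H\|_F\ge\bar w/2$ if $c_1$ is small.

The variable $Y$ is the real part of an integral over $t$ of
\[
\sum_{r\in N}g_r^u\Delta_r(\lambda\bar Z)_r+\sum_{s\in D}g_s^v\bar Z_s(\tilde\lambda^\top\Delta_N)_s,
\]
where the matrices $\lambda$ and $\tilde\lambda$ hold the conjugates of the two components of $\mu_{rs}(t)$. Since $\|H\|\le1$, Lemma \ref{lem:var} applies to each sum. It gives $\var(Y)\le C\bar w$. By \eqref{eq:dv}, $\KL(P\,\|\,Q)\ge c\min(1,\bar w)$. \qed

\subsection{Proof of Theorem \ref{th:level}}
Take $N$ and $\Pi$ from Lemma \ref{lem:swap}. Fix a batch and condition on its blocks $0$ and $1$. Replace every $\Delta_i$ in block $2$ by $\Pi\Delta_i$. This preserves the law of the block, all sums $S_i$, and the event that $\hat\Sigma$ is invertible. It maps $\hat G$ to $\Pi\hat G\Pi^\top$ and $\hat\Sigma$ to $\Pi\hat\Sigma\Pi^\top$, and hence $\hat M$ to $\Pi\hat M\Pi^{-1}$. By the block form of $\Pi$,
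\[
(\Pi\hat M\Pi^{-1})_{ND}=-\hat M_{ND}\qquad\text{for all $t$ and $u$}.
\]
So the array $(W_{rs})_{r\in N,s\in D}$, set to zero if a matrix is singular, is conditionally symmetric about zero.

Every flow has $F(N)\ge\val(F)$. Every matrix has $|\Lambda(N)|\le(|N||D|)^{1/2}\|\Lambda\|\le p\|\Lambda\|/2$. Thus \eqref{eq:sdp} implies $W(N)>0$, which has probability at most $1/2$.

The path in Step 3 is determined by blocks $0$ and $1$. It contains a first arc $s\to r$ with $s\in D$ and $r\in N$. A path vote requires $W_{rs}>0$, which again has probability at most $1/2$.

The batches are independent. Each of the two vote counts is therefore stochastically dominated by $\text{Bin}(J,1/2)$, and a union bound finishes the proof. \qed

\subsection{Proof of Theorem \ref{th:power}}
We show that one fixed type of vote is cast with probability at least $0.99$ in each batch. By Hoeffding's inequality, $V\ge3J/4$ then holds except with probability $\exp(-2\cdot0.24^2J)\le\alpha$. In that case, $p_k^j\le2\exp(-J/8)\le\alpha$.

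By taking $C$ in \eqref{eq:n} large, we may assume that
\begin{equation}\label{eq:m}
m\ge C_1p^{3/2}\log(p)/\Phi\qquad\text{or}\qquad m\ge C_1\log(p)\,(b^{-1}+p^{3/2}b^{-1/2}),
\end{equation}
for a constant $C_1$ that is chosen last. Recall $\delta_0$ and $\delta$ from Lemma \ref{lem:avg}, and put $\delta_1=p^{3/2}\log(p)/m$. Since $b\le\Phi\le C$, either case gives $\delta_1\le C/C_1$. We will use
\[
\delta^2\le\delta_1,\qquad p\delta^4=\delta_1^2,\qquad p\delta_0\delta=\delta_1 .
\]
Below, Markov's inequality is applied a fixed number of times. Its constants are chosen so that the exceptional events have total probability at most $0.01$.

\paragraph{The directions.}
The matrix $\tilde I=B\tilde\Sigma B^\top$ is the average of $dd^\top$ over block $0$. By (F1) and Lemma \ref{lem:avg}, we may assume
\[
\|\tilde I-I\|\le C\delta\qquad\text{and}\qquad\max_{l,r}|e_l^\top(\tilde I-I)Be_r|\le C\delta_0 .
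\]
From now on we condition on block $0$. As $\delta$ is small, the conditions in \eqref{eq:signal} hold for all $u_l$ and $v_l$. Hence $\|\mu_{rs}\|^2\ge cw_{rs}$. The matrices with columns $A^\top u_l$ and with columns $A^\top v_l$ have operator norm at most $C$, as Lemma \ref{lem:var} requires.

The vector $A^\top u_r$ is a bounded multiple of $\tilde I^{-1}Be_r$. We have $\|\tilde I^{-1}-I+(\tilde I-I)\|\le C\delta^2$, and $B_{lr}=0$ for $l<r$. So the coordinates $l<r$ of $A^\top u_r$ are at most $C(\delta_0+\delta^2)$ in absolute value. Since $|q_l(t)|\le C|t|$, each row of $\Xi$ in \eqref{eq:A2} has norm at most $C(\delta_0+\delta^2)$, for all $t$. It follows that $\|\Xi\|_F^2\le C\delta_1$ and $\|A_2\|\le C$. By \eqref{eq:M},
\begin{equation}\label{eq:pilot}
\big(M_{rs}(\cdot,u_r),M_{rs}(\cdot,v_s)\big)=\mu_{rs}+\big((\Xi B)_{rs},0\big).
\end{equation}

\paragraph{Linearization.}
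In block $1$ or $2$, for every $t$ and $u$,
\begin{equation}\label{eq:lin}
\hat M=M+(\hat G-M\hat\Sigma)\Sigma^{-1}+(\hat G-M\hat\Sigma)(\hat\Sigma^{-1}-\Sigma^{-1}).
\end{equation}
Accordingly, write $T=\mu+\xi+R$, where $\xi$ comes from the middle term. The array $\xi$ is an average of $m$ independent copies of a centered array $\zeta$. The two components of $\zeta_{rs}$ are
\[
\{g\Delta_r-(M\Delta)_r\}Z_s,\qquad\text{with }u=u_r\text{ and with }u=v_s .
\]
By (F1), $\|\zeta_{rs}\|_q\le Cq^2$. By Lemma \ref{lem:avg}(a), we may assume in both blocks that
\begin{equation}\label{eq:xi}
\max_{r\ne s}\|\xi_{rs}\|\le L,\qquad\text{where }L=C\delta_0\text{ is nonrandom}.
\end{equation}
Lemma \ref{lem:avg}(b) gives $E\|\hat\Sigma-\Sigma\|^2\le C\delta^2$ and $E\|\hat G-M\hat\Sigma\|^2\le C\delta^2$ for each $t$ and $u$. So we may also assume that $\hat\Sigma$ is invertible, that $\|\hat\Sigma^{-1}-\Sigma^{-1}\|\le C\delta$, and that
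\[
\sum_u\int_0^1\|\hat G-M\hat\Sigma\|^2dt\le Cp\delta^2,
\]
where the sum runs over the $2p$ directions. For each direction, only one row or one column of $\hat M$ enters $T$. The last term of \eqref{eq:lin} thus contributes an array of total squared norm at most $Cp\delta^4$. Together with \eqref{eq:pilot}, this gives
\begin{equation}\label{eq:R}
\sum_{r\ne s}\|R_{rs}\|^2\le C\delta_1,\qquad\max_{r\ne s}\|R_{rs}\|\le C(\delta_0+\delta_1).
\end{equation}

\paragraph{The noise.}
We claim that, for every fixed array $\lambda$ with entries in $\cH$,
\begin{equation}\label{eq:iso}
E\Big(\sum_{r\ne s}\langle\lambda_{rs},\zeta_{rs}\rangle\Big)^2\le C\sum_{r\ne s}\|\lambda_{rs}\|^2 .
\end{equation}
By the Cauchy--Schwarz inequality, it suffices to treat one component at one value of $t$. Then $\lambda$ is a complex matrix with zero diagonal. For the first and second component, $\sum\lambda_{rs}\zeta_{rs}$ equals, respectively,
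\[
\sum_rg_r^u\Delta_r(\lambda Z)_r-(A_2d)^\top\lambda Z\qquad\text{and}\qquad
\sum_sg_s^vZ_s(\lambda^\top\Delta)_s-\sum_{l,s}E(g_s^vd_l^2)(A^\top\lambda)_{ls}\,d_lZ_s .
\]
Each of the four terms has variance at most $C\|\lambda\|_F^2$, by Lemma \ref{lem:var}. Since $\zeta$ is centered, \eqref{eq:iso} follows.

Suppose now that $\max\|\lambda_{rs}\|\le1$. Let $Y$ be the matrix with entries $\langle\lambda_{rs},\zeta_{rs}\rangle$ and zero diagonal. Applying \eqref{eq:iso} to the array $x_ry_s\lambda_{rs}$ gives $E(x^\top Yy)^2\le C$ for unit vectors $x,y$. Also $E\|Y\|_F^8\le Cp^8$. By Lemma \ref{lem:avg}(b) and scaling, every fixed array $\lambda$ satisfies
\begin{equation}\label{eq:op}
E\big\|(\langle\lambda_{rs},\xi_{rs}\rangle)_{r,s}\big\|^2\le C\delta^2\max_{r\ne s}\|\lambda_{rs}\|^2 .
\end{equation}

\paragraph{The flow vote.}
Assume the first case of \eqref{eq:m}. For the blocks $i=1,2$, let $y^i=\mu+R^i$. For $y\in\cH$, let $[y]=y$ if $\|y\|\le16L$, and $[y]=0$ otherwise. Define $\Lambda_{rr}=0$ and
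\[
\Lambda_{rs}=\big\langle[y^1_{rs}]+\xi^1_{rs},\ \xi^2_{rs}\big\rangle+\big\langle\xi^1_{rs},\ [y^2_{rs}]\big\rangle .
\]
Apply \eqref{eq:op} to the first term conditionally on block $1$, on the event \eqref{eq:xi} for that block. Apply it to the second term conditionally on block $2$. We may then assume $\|\Lambda\|\le C\delta_0\delta$, so that $p\|\Lambda\|\le C\delta_1$.

On each arc, dropping the subscripts, \eqref{eq:xi} gives
\begin{align*}
W-\Lambda&=\langle y^1,y^2\rangle+\langle y^1-[y^1],\xi^2\rangle+\langle\xi^1,y^2-[y^2]\rangle\\
&\ge\langle y^1,y^2\rangle-\frac{\|y^1\|^2+\|y^2\|^2}{16}\ \ge\ \frac{\|\mu\|^2}4-2\big(\|R^1\|^2+\|R^2\|^2\big).
\end{align*}
The last step uses $\|\mu\|\|R^i\|\le\|\mu\|^2/4+\|R^i\|^2$ and $\|y^i\|^2\le2\|\mu\|^2+2\|R^i\|^2$.

Let $F$ be a maximum flow for the capacities $\|\mu_{rs}\|^2/4$. Its value is at least $c\Phi$. By the last display and \eqref{eq:R}, the left side of \eqref{eq:sdp} is at least $c\Phi-C\delta_1$. Since $\delta_1\le\Phi/C_1$, this exceeds $1/m$ when $C_1$ is large. So a flow vote is cast.

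\paragraph{The path vote.}
Assume the second case of \eqref{eq:m}. By \eqref{eq:xi} and \eqref{eq:R}, $\|T^i_{rs}-\mu_{rs}\|\le\delta_2=C(\delta_0+\delta_1)$ on all arcs in both blocks. Some path has $\|\mu_{rs}\|\ge cb^{1/2}$ on all its arcs, and $cb^{1/2}>3\delta_2$ when $C_1$ is large. The selected path therefore has $\|T^1_{rs}\|>2\delta_2$ on all its arcs. On these arcs, $W_{rs}\ge\|T^1_{rs}\|(\|T^1_{rs}\|-2\delta_2)>0$. So a path vote is cast. \qed

\subsection{Proof of Theorem \ref{th:lower}}
We may assume that $p$ is large. A test may discard data, so we may also take $n=\lfloor c_0(p/\log p)^{3/2}/\rho\rfloor$. Then $n\ge p$. In this proof, constants are absolute and $o(1)$ terms depend only on $p$.

\paragraph{The models.}
Each error is distributed as $(U+G)/\surd2$, where $U$ is a uniform sign and $G$ is an independent standard Gaussian. Its density $f$ is proportional to $\exp(-x^2)\cosh(x\surd2)$, so $0\le-(\log f)''\le2$. Log-concave laws on the line satisfy a Poincar\'e inequality \citep{bobkov}. The law is not Gaussian. As explained in Section \ref{sec:model}, it satisfies (A2) and (A3) with $\kappa=4$, some $K_0$, and $\nu_l=\nu>0$.

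Let $\ell=\lceil3\log_2p\rceil$ and, in this proof only, $m=\lfloor(p-2)/(\ell+1)\rfloor$. Choose disjoint layers $\cL_0,\ldots,\cL_\ell$ of $m$ nodes each, avoiding $j$ and $k$. Nodes left over are isolated. Give every node $s$ in a layer an independent uniform sign $\pi_s$. Put $\gamma=3\rho^{1/2}/(\nu m)$. For $z\in\{-1,1\}$, draw the following edges.
\begin{itemize}
\item $k\to s$ with weight $1/(2m^{1/2})$, for $s\in\cL_0$ with $\pi_s=1$.
\item $s\to r$ with weight $\pm\gamma$, for $s\in\cL_{i-1}$ and $r\in\cL_i$ with $\pi_s=\pi_r$. The signs of these weights are independent and uniform.
\item $s\to j$ with weight $1/(2m^{1/2})$, for $s\in\cL_\ell$ with $z\pi_s=1$.
\end{itemize}
All these models share one causal order. If $c_0\le\nu^2/36$, then $m\gamma\le1/2$. Each block row and each block column of $\theta$ has at most one nonzero block, of norm at most $1/2$. So $\|\theta\|\le1/2$, and (A1) holds with $\kappa=4$.

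For $z=-1$, node $k$ is not an ancestor of $j$. For $z=1$, with probability $1-o(1)$, every layer contains at least $\lceil m/3\rceil$ nodes with $\pi_s=1$. Spread a flow of value $\rho$ evenly over that many such nodes per layer. An edge between layers then carries at most $9\rho/m^2=\nu^2\gamma^2$. An edge at $k$ or $j$ carries at most $3\rho/m\le\nu^2/(4m)$. Hence $\Phi\ge\rho$. It remains to show that the two mixture laws of the sample, for $z=1$ and $z=-1$, are at total variation distance $o(1)$.

\paragraph{Reduction to noisy edge weights.}
An $n\times p$ matrix with independent centered sub-Gaussian entries has norm at most $C(n^{1/2}+p^{1/2})$ with probability at least $1-2e^{-n}$ \citep[Theorem 4.4.5]{vershynin}. Also $\|\omega\|\le2$. So there is a constant $C_0$ such that, with this probability, the $n\times m$ data matrices $x^i$ of all layers satisfy $\|x^i\|^2\le C_0n/2$.

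For $s\in\cL_{i-1}$ and $r\in\cL_i$, let $Y_{rs}$ equal $(C_0n)^{1/2}\theta_{rs}$ plus an independent standard Gaussian. We simulate the sample from
\[
\mathcal{D}_z=(Y,\ \pi_{\cL_0},\ z\pi_{\cL_\ell}).
\]
Generate the columns of $k$, of $\cL_0$ and of the isolated nodes from the model. Given $x=x^{i-1}$ with $\|x\|^2\le C_0n/2$, generate the column of $r\in\cL_i$ as
\[
\frac{x\,Y_{r\cdot}}{(C_0n)^{1/2}}+G_r+\frac{U_r}{\surd2},\qquad G_r\sim\mathcal{N}\Big(0,\ \frac{I}2-\frac{xx^\top}{C_0n}\Big),
\]
where $U_r$ is a vector of uniform signs, and $G_r$ and $U_r$ are drawn independently. Given $\theta$ and the earlier layers, this column is $x\theta_{r\cdot}$ plus independent errors with density $f$. Finally, generate the column of $j$ using $z\pi_{\cL_\ell}$. If a norm condition fails, output an arbitrary sample.

For every $\theta$, the simulated law is within $2e^{-n}$ of the true law in total variation. The simulation uses $z$ only through $\mathcal{D}_z$. So it suffices to show that the laws of $\mathcal{D}_1$ and $\mathcal{D}_{-1}$ are at distance $o(1)$.

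\paragraph{Information carried by one edge.}
Let $\tau=C_0n\gamma^2$. Since $m$ is of order $p/\log p$, we have $\tau\le Cc_0m^{-1/2}$. Choose $c_0$ so small that $\tau^2\le1/(4m)$. Given $\pi$, the $Y_{rs}$ are independent. If $\pi_r\ne\pi_s$, the density $g_0$ of $Y_{rs}$ is standard Gaussian. Otherwise, its density $g_1$ is the equal mixture of $\mathcal{N}(\pm\tau^{1/2},1)$. Thus
\[
\eta:=\int(g_1^{1/2}-g_0^{1/2})^2\le\int\frac{(g_1-g_0)^2}{g_0}=\cosh\tau-1\le\tau^2\le\frac1{4m}.
\]
Consider a Markov chain $V\to V'\to V''$ in which $V'$ is binary and $V''$ has density $g_0$ or $g_1$ according to $V'$. The mutual informations then satisfy the strong data processing inequality
\begin{equation}\label{eq:sdpi}
I(V;V'')\le\eta\,I(V;V').
\end{equation}
To see this, let $\mathsf{h}(a)$ and $\mathsf{i}(a)$ be the entropy of $V'$ and $I(V';V'')$ when $V'$ is Bernoulli$(a)$. By the Cauchy--Schwarz inequality, $a(1-a)(g_0^{1/2}+g_1^{1/2})^2\le ag_1+(1-a)g_0$. Therefore
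\[
-\mathsf{i}''(a)=\int\frac{(g_1-g_0)^2}{ag_1+(1-a)g_0}\le\frac{\eta}{a(1-a)}=-\eta\,\mathsf{h}''(a).
\]
So $\eta\mathsf{h}-\mathsf{i}$ is concave. Jensen's inequality for $\pr(V'=1\mid V)$ gives \eqref{eq:sdpi}.

\paragraph{Information percolation.}
We include the argument of \citet{PW} in the form that we need. Let $\cE$ be a set of pairs of nodes in consecutive layers, and let $\mathcal{S}$ be a set of nodes in the layers. Keep each pair in $\cE$ independently with probability $\eta$, as an undirected edge. Let $\text{perc}(\mathcal{S},\cE)$ be the probability that $\mathcal{S}$ meets $\cL_0$ or is connected to it. With $V=\pi_{\cL_0}$, we claim that
\begin{equation}\label{eq:perc}
I(V;\pi_{\mathcal{S}}\mid Y_\cE)\le m\,\text{perc}(\mathcal{S},\cE).
\end{equation}
Use induction on $|\cE|$. If $\mathcal{S}$ meets $\cL_0$, the claim holds because $V$ has entropy at most $m$. If it does not, and no pair in $\cE$ touches $\mathcal{S}$, the left side is zero. Otherwise, pick $e=\{r,s\}\in\cE$ with $r\in\mathcal{S}$, and let $\cE'=\cE\setminus\{e\}$. Given $(\pi_{\mathcal{S}},Y_{\cE'})$, the chain $V\to\pi_s\to Y_e$ is Markov. The chain rule and \eqref{eq:sdpi} give
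\begin{align*}
I(V;\pi_{\mathcal{S}}\mid Y_\cE)&\le I(V;\pi_{\mathcal{S}}\mid Y_{\cE'})+I(V;Y_e\mid\pi_{\mathcal{S}},Y_{\cE'})\\
&\le I(V;\pi_{\mathcal{S}}\mid Y_{\cE'})+\eta\,I(V;\pi_s\mid\pi_{\mathcal{S}},Y_{\cE'})\\
&=(1-\eta)\,I(V;\pi_{\mathcal{S}}\mid Y_{\cE'})+\eta\,I(V;\pi_{\mathcal{S}\cup\{s\}}\mid Y_{\cE'}).
\end{align*}
The function $\text{perc}$ satisfies the same recursion with equality. This proves \eqref{eq:perc}.

Every node has at most $2m$ neighbours, and every path from $\cL_\ell$ to $\cL_0$ has at least $\ell$ edges. Hence
\[
I(\pi_{\cL_0};\pi_{\cL_\ell}\mid Y)\le m^2\sum_{i\ge\ell}(2m\eta)^i\le2m^22^{-\ell}\le2/p .
\]
Consider the law obtained from that of $\mathcal{D}_1$ by making $\pi_{\cL_0}$ and $\pi_{\cL_\ell}$ conditionally independent given $Y$. By Pinsker's inequality, it is within $p^{-1/2}$ of the law of $\mathcal{D}_1$. It is invariant under $\pi_{\cL_\ell}\mapsto-\pi_{\cL_\ell}$, because $(Y,\pi)$ and $(Y,-\pi)$ have the same law. So the laws of $\mathcal{D}_1$ and $\mathcal{D}_{-1}$ are within $2p^{-1/2}$ of each other. \qed

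\subsection{Proofs of Corollaries \ref{cor:lower} and \ref{cor:all}}
For Corollary \ref{cor:lower}, apply the data processing inequality to the indicator of the claim. This gives
\[
n\,\KL(P\,\|\,Q^*)\ge\tfrac12\log(1/\alpha)-\log2=\tfrac12\log\{1/(4\alpha)\}.
\]
By Theorem \ref{th:kl}, the left side is at most $Cn\Phi$.

For Corollary \ref{cor:all}, each null pair is rejected with probability at most $\alpha/p^2$, by Theorem \ref{th:level}. Each pair satisfying \eqref{eq:n} at that level is missed with probability at most $\alpha/p^2$, by Theorem \ref{th:power}. The two sets of pairs are disjoint, and there are fewer than $p^2$ pairs in total. A union bound finishes the proof. \qed

\end{document}
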